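```latex
\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\PP{\mathbb P}
\newcommand\ep{\varepsilon}
\newcommand\la{\lambda}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{df}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}
\newtheorem{problem}[prop]{Problem}

\title{Eigenvalue methods for Gaussian quadrature beyond polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For polynomials, the nodes of a Gaussian quadrature rule, with or without a
prescribed node, solve a single symmetric semidefinite eigenvalue problem whose
entries are rational in the moments. We determine which spans of $N\ge4$ real
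powers share this property, allowing matrices of any size and any analytic change
of variable. For odd $N$, where one node is prescribed, the exponents must form an
arithmetic progression. For $N=2n$, on an interval $(0,b)$, there are exactly three
further families, one of which requires $n\ge3$. For these we give formulas of the
optimal sizes $2n$, $2n$ and $4n$. We also show that an analytic Chebyshev system of
odd dimension $N\ge5$ with this property comes from an algebraic curve that is
disconnected by its real points, and that every $M$-curve occurs.
\end{abstract}
\maketitle

\section{Introduction}

A quadrature rule replaces an integral by a positive combination of finitely many
function values. Usually one asks that it be exact for polynomials of bounded
degree. For integrands with singularities it is better to ask for exactness on
another space of functions, such as a span of real powers of the variable. This
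paper asks when the nodes can then still be found from a symmetric eigenvalue problem.

\begin{df}
A \textbf{Chebyshev system} on an open interval $I$ is an $N$-dimensional space $U$
of real analytic functions whose nonzero elements have at most $N-1$ zeros in $I$,
counted with multiplicity. Let $v\colon I\to\R^N$ list a basis of $U$, and put
$n=\lfloor N/2\rfloor$. For odd $N$, a \textbf{Gaussian rule} with prescribed node
$y$ for a vector of moments $m\in\R^N$ is an identity
\begin{equation}\label{eq:rule}
m\ =\ w_0v(y)+\sum_{j=1}^n w_jv(t_j)
\end{equation}
with positive weights and distinct nodes $y,t_1,\dots,t_n\in I$. We write $\Omega_y$
for the set of all $m$ that have such a rule. For even $N$ no node is prescribed:
here and below, $y$ and all terms involving it are then omitted.
\end{df}

Hermite interpolation in $U$ is uniquely solvable. Hence the rule is unique and
$\Omega_y$ is open. The existence theory for the moments $m=\int v\,d\mu$ of a
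measure $\mu$ can be found in \cite{ks}.

Suppose that $U$ consists of the polynomials of degree less than $N$. For even $N$
the nodes are the eigenvalues of a Jacobi matrix, or of a pencil of Hankel matrices
\cite{gw}. For $N=2n+1$, Blekherman, Kummer, Riener, Schweighofer and Vinzant
\cite[Theorem 1.4]{bkrsv} gave two symmetric determinantal formulas, valid when the
Hankel matrix of $m$ is positive definite. In the second one, the nodes are the roots
of $\det(xA-B)$, where $A$ and $B$ have size $2n+1$, their entries are rational in $m$
and $y$, and $A$ is positive semidefinite. We take this as our model.

\begin{df}\label{df:method}
An \textbf{eigenvalue method} of size $k$ for $U$ consists of a nonconstant analytic
function $\xi\colon I\to\R$ and, for each $y\in I$, two symmetric $k\times k$ matrices
$A,B$ over the field $\R(m)$, with the following property. For all $m$ in a dense open
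subset of $\Omega_y$, the matrix $A(m)$ is positive semidefinite, and $\det(xA(m)-B(m))$
is a nonzero polynomial in $x$ that vanishes at $\xi(t_1),\dots,\xi(t_n)$.
\end{df}

\begin{rem}
Extra eigenvalues are allowed, and the matrices may depend on $y$ in any way. Our
nonexistence results use symmetry and semidefiniteness only to know that the
determinant has real roots. So they also cover Hermitian pencils with a definite member,
such as the first formula of \cite{bkrsv}. We make no claim about algorithms that solve
several eigenvalue problems in succession.
\end{rem}

For real numbers $\la_1<\dots<\la_N$, the \textbf{M\"untz system} spanned by
$t^{\la_1},\dots,t^{\la_N}$ is a Chebyshev system on $(0,\infty)$, by Descartes' rule
of signs. Its \textbf{steps} are the numbers $\delta_i=\la_{i+1}-\la_i$.

\begin{thm}\label{thm:main}
Let $U$ be a M\"untz system of dimension $N\ge4$ on an open interval
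$I\subseteq(0,\infty)$.
\begin{itemize}
\item[(a)] Let $N$ be odd. Then $U$ has an eigenvalue method if and only if all its
steps are equal.
\item[(b)] Let $N=2n$ and $I=(0,b)$ with $0<b\le\infty$. Then $U$ has an eigenvalue
method if and only if its vector of steps is proportional to one in the following
table, which also gives the least possible size.
\[
\begin{array}{l|c}
\text{steps}&\text{least size}\\ \hline
(1,1,\dots,1,1)&n\\
(1,1,\dots,1,2)\ \text{ or }\ (2,1,\dots,1,1)&2n\\
(2,1,\dots,1,2)\ \text{ with } n\ge3&4n
\end{array}
\]
\end{itemize}
\end{thm}

If all steps equal $h$, then dividing by $t^{\la_1}$ and using $t^h$ as the variable
gives back the polynomials. So part (a) says that, for $N\ge5$, the theorem of
\cite{bkrsv} extends to no other M\"untz system. We deduce it from a result about all
Chebyshev systems. An \textbf{$M$-curve} is a smooth projective real curve of genus $g$
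whose real locus has the maximal number $g+1$ of components.

\begin{thm}\label{thm:curves}
Let $N\ge5$ be odd.
\begin{itemize}
\item[(a)] Let $U$ be a Chebyshev system of dimension $N$ with an eigenvalue method.
Then the quotients of elements of $U$ generate the function field of a smooth projective
real curve $X$. If $f,g\in U$ are independent and vanish to order at least $N-2$ at the
same point of $I$, then $f/g\colon X\to\PP^1$ maps nonreal points to nonreal points. In
particular, $X(\R)$ disconnects $X(\C)$.
\item[(b)] Every $M$-curve is the curve $X$ of such a system.
\end{itemize}
\end{thm}

The results of \cite{bkrsv} have been extended to several prescribed nodes \cite{nz}
and to matrix measures \cite{zz}, in both cases for polynomials. Rules for other
Chebyshev systems are computed by Newton iteration and continuation \cite{mrw,huy,wx}.
The closest obstruction that we know comes from projective geometry: the rational normal
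curve is the only irreducible curve in $\PP^{2n-1}$ with exactly one $n$-secant
$(n-1)$-plane through a general point \cite{cj,cr}. Counting secant spaces bounds the size
of a method, but cannot exclude methods of all sizes. For that we study whether the
secant spaces meet the curve in real points. We borrow the degeneration to tangential
projections from the theory of secant varieties, as in \cite{cr}. The linear systems in
Theorem~\ref{thm:curves}(b) come from the work of Kummer and Sinn \cite{kus} on hyperbolic
secant varieties. A condition similar to the one in Theorem~\ref{thm:curves}(a) appears
for space curves in \cite{mo}.

Section~\ref{sec:criterion} gives a criterion for the existence of a method. The
obstructions are proved in Sections~\ref{sec:odd} and \ref{sec:even}, and the new formulas
and their optimality in Section~\ref{sec:formulas}. Section~\ref{sec:genus} treats
$M$-curves.

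\section{A Reality Criterion}\label{sec:criterion}

Throughout, $U$ is a Chebyshev system of dimension $N\ge4$. We regard $f\in U$ as the
linear form on $\C^N$ that sends $v(t)$ to $f(t)$. Given an eigenvalue method, let
$\Phi_y\in\R[x,m]$ be $\det(xA-B)$ with denominators cleared. This polynomial is nonzero.
By analyticity,
\begin{equation}\label{eq:Phi}
\Phi_y\Big(\xi(t_1),\ w_0v(y)+\sum_{j=1}^nw_jv(t_j)\Big)\ =\ 0
\end{equation}
for all $t_j\in I$ and all weights.

\begin{lem}\label{lem:W}
If $a,b\in\C^N$ are linearly independent, then
\[\det\big(a,\,b,\,v(y),\,v(t_2),v'(t_2),\dots,v(t_n),v'(t_n)\big)\]
does not vanish identically in $y,t_2,\dots,t_n$.
\end{lem}

\begin{proof}
Otherwise, take divided differences and let all points tend to $t$. This gives
$\det(a,b,v(t),\dots,v^{(N-3)}(t))=0$ for all $t$. Up to a nonzero constant, this is the
Wronskian of a basis of the annihilator of $a$ and $b$ in $U\otimes\C$. But independent
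analytic functions have nonzero Wronskian.
\end{proof}

Let $K$ be the field generated over $\R$ by the quotients of elements of $U$. We call $U$
\textbf{algebraic} if $K$ has transcendence degree one.

\begin{lem}\label{lem:alg}
If $U$ has an eigenvalue method, then $U$ is algebraic and $\xi$ is algebraic over $K$.
\end{lem}

\begin{proof}
Fix $y$. The points $p=w_0v(y)+\sum_{j\ge2}w_jv(t_j)$, with positive weights and distinct
nodes, form an immersed manifold of codimension two. Its tangent space $T$ at $p$ is
spanned by $v(y)$ and the $v(t_j),v'(t_j)$. Put $\tau=(y,t_2,\dots,t_n)$, and let
$f_\tau,g_\tau\in U$ span the annihilator of $T$.

Let $\Psi(x,u)$ be the nonzero homogeneous part of $\Phi_y(x,p+u)$ of lowest degree $k$ in
$u$. The integer $k$ is upper semicontinuous in the parameters of $p$, so it is locally
constant on a dense open set. Take $p$ in this set. All derivatives of $\Phi_y$ of order
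$k-1$ in $m$ vanish along the manifold near $p$. Differentiating them along the manifold
shows that $\Psi$ has derivative zero in every direction of $T$. Hence $\Psi$ is a nonzero
binary form in $f_\tau(u),g_\tau(u)$ with coefficients in $\R[x]$. The coefficient of
$w_1^k$ in \eqref{eq:Phi} gives $\Psi(\xi(t),v(t))=0$. Therefore $\rho_\tau=f_\tau/g_\tau$
is algebraic over $\R(\xi)$. This holds for a dense set of $\tau$.

Fix $t_0\in I$. Consider those $\tau$ in this set that avoid $t_0$, and choose the bases so
that $g_\tau(t_0)\ne0$. By Lemma~\ref{lem:W}, the common kernel of the linear forms
$f_\tau-\rho_\tau(t_0)g_\tau$ is spanned by $v(t_0)$. Choose $N-1$ independent ones. For
$t$ near $t_0$, the vector $v(t)$ spans the common kernel of the corresponding forms
$f_\tau-\rho_\tau(t)g_\tau$. By Cramer's rule, $K$ lies in the field generated by these
$\rho_\tau$. So its elements are algebraic over $\R(\xi)$. Since $K\neq\R$, both claims
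follow.
\end{proof}

This proof uses only \eqref{eq:Phi}. So, for example, the span of the $t^j$ and
$t^j\log t$ with $0\le j<n$, studied in \cite{mrw}, has no method even with nonsymmetric
matrices.

Now let $U$ be algebraic, and let $X$ be the compact Riemann surface of $K$, with its
conjugation $z\mapsto\bar z$. Then $v$ defines a map $X\to\PP^{N-1}$ that is birational
onto its image, and $I$ is an arc in $X(\R)$. We write $v(z)$ for a local holomorphic lift
of this map to $\C^N$, and $v'(z)$ for its derivative in a local coordinate. Both choices
are made compatibly with conjugation.

A \textbf{solution} for $m$ is an identity $m=w_0v(y)+\sum_{j=1}^nw_jv(z_j)$ with nodes
$z_j\in X$ and complex weights. It is \textbf{regular} if $w_1\cdots w_n\ne0$ and the
vectors $v(y),v(z_j),v'(z_j)$ form a basis of $\C^N$. This says that the map
$(w,z)\mapsto m$ has invertible Jacobian. So a regular solution extends holomorphically to
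nearby $(m,y)$. For fixed $y$ and $m$ outside a hypersurface, all solutions are regular.

\begin{prop}\label{prop:crit}
The system $U$ has an eigenvalue method if and only if it is algebraic and, for all $y\in I$
and $m\in\Omega_y$, every regular solution has all its nodes in $X(\R)$.
\end{prop}

\begin{proof}
Suppose that a method exists. By Lemma~\ref{lem:alg}, $\xi$ is an algebraic function on $X$.
By analytic continuation, \eqref{eq:Phi} holds for complex nodes and for every branch of $\xi$.

Assume that a regular solution for some $m\in\Omega_y$ has a nonreal node $z_1$. Moving $m$
slightly, we can make $z_1$ avoid any finite set. So we may assume that $v(z_1)$ and
$v(\bar z_1)$ are independent, and that a branch $E$ of $\xi$ is holomorphic at $z_1$ with
$E'(z_1)\ne0$. Extend the solution and its conjugate holomorphically in $(m,y)$, and call
their first nodes $z_1(m,y)$ and $z_1^*(m,y)$.

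The number $E(z_1(m,y))$ is a root of $\Phi_y(\cdot,m)$. It is therefore real for a dense
set of nearby real $(m,y)$, and hence for all of them. With $E^*(z)=\overline{E(\bar z)}$,
we get $E(z_1)=E^*(z_1^*)$, first for real and then for complex $(m,y)$. Thus
$z_1^*=\sigma(z_1)$ for a local biholomorphism $\sigma$.

The differentials of $z_1$ and $z_1^*$ with respect to $m$ are therefore proportional
nonzero linear forms. The first annihilates $v(y)$, $v(z_1)$, and $v(z_j),v'(z_j)$ for
$j\ge2$. The second annihilates $v(z_1^*)$. Hence
\[\det\big(v(z_1),v(\sigma(z_1)),v(y),v(z_2),v'(z_2),\dots,v(z_n),v'(z_n)\big)=0.\]
Keep $z_1$ at its initial value, where $\sigma(z_1)=\bar z_1$, and let $y,z_2,\dots,z_n$
vary freely. By the identity theorem, this contradicts Lemma~\ref{lem:W}.

For the converse, take $\xi=1/(1+\rho^2)$ with $\rho\in K$ nonconstant. Fix $y$, and consider
the minimal polynomial of $\xi(z_1)$ over $\R(m)$, say of degree $k$. For general
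$m\in\Omega_y$ its roots $x_1,\dots,x_k$ are distinct and are the values of $\xi$ at the nodes
$z_j$ of all solutions. So they are real. Their power sums $p_i$ lie in $\R(m)$. Following
Hermite, put $A=(p_{i+j})$ and $B=(p_{i+j+1})$ with $0\le i,j<k$. Then $A=V^TV$ and
$B=V^T\operatorname{diag}(x_1,\dots,x_k)V$ for a real invertible Vandermonde matrix $V$, so
$A$ and $B$ form a method.
\end{proof}

Call a solution \textbf{self-conjugate} if $w_0$ is real and conjugation permutes the pairs
$(w_j,z_j)$.

\begin{cor}\label{cor:conj}
Let $U$ be algebraic. If some $m\in\Omega_y$ has a self-conjugate solution with a nonreal
node, then $U$ has no eigenvalue method.
\end{cor}

\begin{proof}
Nearby self-conjugate choices of nodes and weights also give points of the open set
$\Omega_y$. They form a totally real manifold of real dimension $N$, on which the holomorphic
Jacobian determinant cannot vanish identically. So some of them are regular.
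\end{proof}

The next lemma lets us work modulo tangent lines.

\begin{lem}\label{lem:lift}
Let $y,t_{k+1},\dots,t_n\in I$ be distinct. Let $T$ be the span of $v(y)$ and the
$v(t_j),v'(t_j)$, and put $p=v(y)+\sum_{j>k}v(t_j)$. Suppose that
$u\equiv\sum_{j\le k}w_jv(z_j)$ modulo $T$, where all $w_j\ne0$ and the $v(z_j),v'(z_j)$
form a basis modulo $T$. Let $u_\ep\to u$ as $\ep\to0$.

Then for small $\ep>0$ the vector $p+\ep u_\ep$ has a regular solution whose nodes tend to
$z_1,\dots,z_k,t_{k+1},\dots,t_n$. If $u_\ep$ is real, $z_j\in I$ and $w_j>0$, then
$p+\ep u_\ep\in\Omega_y$.
\end{lem}

\begin{proof}
We have to solve
\[
u_\ep\ =\ cv(y)+\sum_{j\le k}w_jv(z_j)+\sum_{j>k}\frac{(1+\ep a_j)v(t_j+\ep b_j)-v(t_j)}{\ep}
\]
for the $N$ unknowns $c,w_j,z_j,a_j,b_j$. The right side extends holomorphically to $\ep=0$,
where the last sum becomes $\sum(a_jv(t_j)+b_jv'(t_j))$. There the hypothesis gives a
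solution with invertible Jacobian. Apply the implicit function theorem, over $\R$ for the
last claim.
\end{proof}

\section{Rules with a Prescribed Node}\label{sec:odd}

Here we prove part (a) of both theorems. We begin with some notation for an algebraic system
of either parity.

Fix $y_0\in I$. Let $f,g$ span the functions in $U$ that vanish to order at least $N-2$ at
$y_0$, and put $\rho=f/g$. Call a nonreal point $z_0\in X$ \textbf{ordinary} if $g$ does not
annihilate $v(z_0)$, if $\rho'(z_0)\ne0$, and if $v(z_0)$ and $v(\bar z_0)$ are independent.
All but finitely many nonreal points are ordinary.

For a list $\tau$ of $N-2$ points near $y_0$, with repetitions allowed, the functions in $U$
that vanish on $\tau$ form a plane. Writing the conditions with divided differences, we find
a basis $f_\tau,g_\tau$ that is analytic in $\tau$ and equals $f,g$ when all points are $y_0$.
Put $\rho_\tau=f_\tau/g_\tau$. Near an ordinary point $z_0$, the equation $\rho_\tau(z)=s$ has
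a holomorphic solution $z(\tau,s)$ for $s$ near $\rho(z_0)$.

\begin{proof}[Proof of Theorem~\ref{thm:curves}(a)]
The first claim is Lemma~\ref{lem:alg}. Suppose that $\rho$ maps a nonreal point to a real
point. Since $\rho$ is open, there are infinitely many such points, so there is an ordinary one
$z_0$. Let $\tau$ consist of a triple point $y$ and double points $t_3,\dots,t_n$, all distinct
and close to $y_0$. Let $s$ be real and close to $\rho(z_0)$, and write $z=z(\tau,s)$. Let $T$
be the span of $v(y)$ and the $v(t_j),v'(t_j)$ for $j\ge3$. Put $T_1=T+\C v'(y)$.

\smallskip\noindent\emph{Step 1: we can choose $\tau$ and $s$ so that $v(z)$ and $v(\bar z)$ are
independent modulo $T_1$.}
Neither vector lies in $T_1$, because $g_\tau$ annihilates $T_1$. Suppose that they are always
dependent modulo $T_1$. Let $\sigma(\tau,z)$ be the point near $\bar z_0$ with
$\rho_\tau(\sigma)=\rho_\tau(z)$. Passing from real to complex $(\tau,s)$, and using $(\tau,z)$
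as coordinates, we get an identity
\[v(\sigma)\equiv c\,v(z)\pmod{T_1}\]
with $c$ holomorphic and nonzero. Differentiate it with respect to one of the points
$t\in\{y,t_3,\dots,t_n\}$, keeping $z$ fixed. This gives
\[\frac{\partial\sigma}{\partial t}\,v'(\sigma)\ \in\ \C v(\sigma)+T_1+\C v''(t).\]
The space $T_1+\C v''(t)$ has codimension two, and projection from it is a nonconstant map
$X\to\PP^1$. As $z$ varies, $\sigma$ fills an open set. So for general $z$ the vectors
$v(\sigma),v'(\sigma)$ are independent modulo this space, and $\partial\sigma/\partial t=0$.
Thus $\sigma$ does not depend on $\tau$. Then $v(z_0)$ and $v(\bar z_0)$ are dependent modulo
$T_1$ for all $\tau$. Since $T_1$ is spanned by $n-1$ freely varying tangent lines, this
contradicts Lemma~\ref{lem:W}.

\smallskip\noindent\emph{Step 2: two nodes on opposite sides of $y$.}
Fix $\tau$ and $s$ as in Step~1. Let $W\subset U$ be the annihilator of $T$, $v(z)$ and
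$v(\bar z)$. By Step~1, $W$ has dimension two and contains a function $\varphi$ with a simple
zero at $y$. It also contains $\chi=f_\tau-sg_\tau$. This function vanishes to order exactly
three at $y$ for all but at most one $s$, and we may avoid that value.

So $\varphi$ and $\chi$ span $W$, and $\chi/\varphi$ has a zero of order exactly two at $y$.
Hence there are $t_1<y<t_2$, as close to $y$ as we like, at which $\chi/\varphi$ takes the same
value. As $\varphi(t_1)\varphi(t_2)<0$, both $\varphi$ and $\chi$ annihilate
\[u=\frac{v(t_1)}{|\varphi(t_1)|}+\frac{v(t_2)}{|\varphi(t_2)|}.\]
Therefore
\[u=wv(z)+\bar wv(\bar z)+cv(y)+\sum_{j\ge3}\big(a_jv(t_j)+b_jv'(t_j)\big)\]
for some $w\in\C$ and real $c,a_j,b_j$.

\smallskip\noindent\emph{Step 3: a nonreal solution.}
Consider the self-conjugate solution
\[
m_\ep=(1+\ep c)v(y)+\ep wv(z)+\ep\bar wv(\bar z)+\sum_{j\ge3}(1+\ep a_j)v(t_j+\ep b_j).
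\]
In the notation of Lemma~\ref{lem:lift} with $k=2$, we have $m_\ep=p+\ep u+O(\ep^2)$. Applied
to the nodes $t_1,t_2$, that lemma gives $m_\ep\in\Omega_y$ for small $\ep>0$. This contradicts
Corollary~\ref{cor:conj}.

Finally, $X(\C)\setminus X(\R)=\rho^{-1}(\C\setminus\R)$ is disconnected.
\end{proof}

The functions $t^\alpha$ and $t^\beta$ are algebraically independent if $\alpha/\beta$ is
irrational. By Lemma~\ref{lem:alg}, a M\"untz system with a method therefore has commensurable
steps. Dividing by $t^{\la_1}$ and substituting a power of $t$ change neither the existence nor
the size of a method. So we may assume that the system is \textbf{normalized}: the exponents are
integers with greatest common divisor one, and $\la_1=0$. Then $X=\PP^1$ with coordinate $t$.

Let $F\in U$ have a zero of order $N-1$ at $y_0$. By Descartes' rule, all its $N$ coefficients
are nonzero. So it has $\la_N$ roots $\zeta_i$, counted with multiplicity, and none of them is
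zero. Since $tF'\in U$, we can take
\begin{equation}\label{eq:rho}
\rho\ =\ \frac{tF'}{F}\ =\ \la_N+\sum_i\frac{\zeta_i}{t-\zeta_i}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Equal steps are covered by \cite{bkrsv}. Conversely, let $U$ be normalized and have a method.
By Theorem~\ref{thm:curves}(a), the poles $\zeta_i$ of \eqref{eq:rho} are real, and
$\operatorname{Im}\rho$ has constant sign on the upper half-plane. So all residues have the same
sign. Since $y_0>0$, all $\zeta_i$ are positive. But $F$ has only $N-1$ positive roots, so
$\la_N=N-1$.
\end{proof}

\section{Rules without a Prescribed Node}\label{sec:even}

Next we show that the list in Theorem~\ref{thm:main}(b) is complete. Let $N=2n$. Multiplying all
nodes by a positive constant takes solutions to solutions. Hence the condition in
Proposition~\ref{prop:crit} is the same for $(0,b)$ as for $(0,\infty)$, and we take
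$I=(0,\infty)$.

\begin{lem}\label{lem:steps}
If a normalized M\"untz system has an eigenvalue method, then every step is $1$ or $2$, and no
two adjacent steps are both $2$.
\end{lem}

\begin{proof}
Take $y_0=1$. We first show that $F$ has only real roots. Otherwise \eqref{eq:rho} has a nonreal
pole, besides its pole at $1$. So there are an ordinary point $z_0$ and a positive $t_1\ne1$ with
$\rho(z_0)=\rho(t_1)$. Let $\tau$ consist of distinct double points $t_2,\dots,t_n$ close to $1$,
and put $z=z(\tau,\rho_\tau(t_1))$. Modulo the tangent lines at $t_2,\dots,t_n$, the vectors
$v(z),v'(z)$ form a basis, and $v(t_1)$ is a nonzero multiple of $v(z)$. By Lemma~\ref{lem:lift},
the vector $\ep v(t_1)+\sum_{j\ge2}v(t_j)\in\Omega$ has a regular solution with a nonreal node.
This contradicts Proposition~\ref{prop:crit}.

Differentiating $F$ and dividing by a power of $t$ removes the first step. It lowers the order
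of the zero at $1$ by one and keeps all roots real. Reversing the coefficients lets us remove the
last step in the same way. So the polynomial $F$ of any block of consecutive steps has only real
roots. For a single step $\delta$ it is $t^\delta-1$, whence $\delta\le2$. For the block $(1,2,2)$
it is
\[3t^5-10t^3+15t-8=(t-1)^3(3t^2+9t+8),\]
which has nonreal roots. So neither $(1,2,2)$ nor $(2,2,1)$ occurs. Some step equals $1$ because
the system is normalized, and the claim follows.
\end{proof}

Call a vector of positive integer steps, of odd length, \textbf{obstructed} if some $m\in\Omega$
has a self-conjugate solution with nodes in $\C\setminus\{0\}$, not all real. This does not depend
on the choice of the integer $\la_1$. The substitution $t\mapsto1/t$ shows that it is preserved
by reversing the vector.

\begin{lem}\label{lem:base}
The vectors $(1,2,1)$, $(2,1,2)$ and $(1,1,2,1,1)$ are obstructed.
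\end{lem}

\begin{proof}
In each case the set of exponents is $J\cup(J+q)$ with $q=n+1$, where $J$ is $\{0,1\}$, $\{0,2\}$
or $\{0,1,2\}$. The elements of $J$ represent all residues modulo $q$ except one, say $r$. Hence
\begin{equation}\label{eq:unity}
v(1)\ =\ -\sum_{\zeta^q=1,\ \zeta\ne1}\zeta^{-r}v(\zeta).
\end{equation}
This solution is regular. Indeed, suppose that $f=a+(t^q-1)b$, with $a$ and $b$ supported on $J$,
has double zeros at its $n$ nodes. By \eqref{eq:unity}, $a$ vanishes at all $q$th roots of unity,
so $a=0$. The same argument then gives $b=0$.

By local uniqueness, the continuation of \eqref{eq:unity} to real $m$ near $v(1)$ is
self-conjugate. It has nonreal nodes, and $v(1)$ lies in the closure of $\Omega$.
\end{proof}

\begin{lem}\label{lem:extend}
An obstructed vector stays obstructed when two steps are added at the same end.
\end{lem}

\begin{proof}
By symmetry we may assume that the new exponents are $\la_{N-1}$ and $\la_N$. Take a nonreal
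self-conjugate solution for the smaller system, and the Gaussian rule $(w,t)$ with the same
moments. Let $m$ and $\tilde m(w,t)$ be their moment vectors in the larger system. Both are real,
and their first $N-2$ entries agree. Fix $\omega>0$ with $\omega+m_{N-1}>\tilde m_{N-1}$.

Add to the solution the node $1/\ep$ with weight $\omega\ep^{\la_{N-1}}$. Add to the rule the node
$s/\ep$ with weight $\omega'(\ep/s)^{\la_{N-1}}$. Equate the moments, and multiply the last
equation by $\ep^{\delta_{N-1}}$. The equations are now polynomial in $\ep$, and at $\ep=0$ they
read
\[
\tilde m_i(w,t)=m_i\quad(i\le N-2),\qquad
\tilde m_{N-1}(w,t)+\omega'=m_{N-1}+\omega,\qquad
\omega's^{\delta_{N-1}}=\omega.
\]
They have a solution with $\omega',s>0$, at which the Jacobian in $(w,t,\omega',s)$ is block
triangular and invertible. So this solution persists for small $\ep>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), necessity]
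Let $U$ be normalized and have a method. By Corollary~\ref{cor:conj} and Lemma~\ref{lem:extend},
no block $(\delta_i,\dots,\delta_k)$ with $i$ and $k$ odd is obstructed.

Suppose that $\delta_j\ne1$ for some $1<j<2n-1$. By Lemma~\ref{lem:steps},
$(\delta_{j-1},\delta_j,\delta_{j+1})=(1,2,1)$. If $j$ is even, this contradicts
Lemma~\ref{lem:base}. If $j$ is odd, then either one of $\delta_{j\pm2}$ is $2$, which gives the
block $(2,1,2)$, or both are $1$, which gives $(1,1,2,1,1)$. These blocks begin and end at odd
indices, so Lemma~\ref{lem:base} applies again. Thus only the first and last steps can be $2$.
For $n=2$, Lemma~\ref{lem:base} also excludes $(2,1,2)$.
\end{proof}

\section{Determinantal Formulas}\label{sec:formulas}

We now construct the methods in Theorem~\ref{thm:main}(b). The first row of the table is
classical, and $t\mapsto1/t$ exchanges the two entries of the second. In the two remaining cases
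we take $\xi=t$, and $A$ will be positive definite for every $m\in\Omega$.

Fix $m\in\Omega$, and let $L$ be the corresponding linear functional on $U$. If $f\in U$ is
nonzero and nonnegative on $(0,\infty)$, then $L(f)>0$, since $f$ cannot have $n$ positive double
zeros.

\subsection*{The exponents $0,1,\dots,2n-2,2n$}
Let $P$ and $R$ be the unique polynomials in $t^{n-1}+\R[t]_{\le n-2}$ and in
$t^n+\R[t]_{\le n-2}$ that are orthogonal to $\R[t]_{\le n-2}$ with respect to $L$. Both $P^2$ and
$R^2$ lie in $U$. Put $h=L(P^2)$ and $\gamma=L(R^2)/h$, which are positive.

For $s\in\R$, let $L_s$ be the extension of $L$ to $\R[t]_{\le2n}$ with $L_s(PR)=sh$. Put
\[M=\big(L(t^{i+j})\big)_{0\le i,j<n},\qquad M'=\big(L_0(t^{i+j+1})\big)_{0\le i,j<n},
\qquad e=(0,\dots,0,1)^T.\]

\begin{prop}\label{prop:one}
The nodes of the Gaussian rule are roots of
\[\det\begin{pmatrix}xM-M'&-\gamma h\,ee^T\\-\gamma h\,ee^T&\gamma(xM-M')\end{pmatrix}.\]
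\end{prop}

\begin{proof}
The polynomial $Q_s=R-sP$ is the monic orthogonal polynomial of degree $n$ for $L_s$. So $Q_s(x)$
is proportional to $\det(xM-M'-sh\,ee^T)$. Moreover $L_s(Q_sR)=(\gamma-s^2)h$. Hence $L_s$
annihilates all multiples of $Q_s$ exactly when $s=\pm\sqrt\gamma$.

The Gaussian rule defines some extension $L_s$, which annihilates the multiples of its node
polynomial. So this polynomial is one of $Q_{\pm\sqrt\gamma}$. Now divide the second block row
and column by $\sqrt\gamma$, and pass to the sum and difference of the two blocks. The displayed
determinant becomes a nonzero constant times $Q_{\sqrt\gamma}(x)Q_{-\sqrt\gamma}(x)$.
\end{proof}

The roots of each of $Q_{\pm\sqrt\gamma}$ are simple, so they are the nodes of a solution. The two
polynomials have no common root, because consecutive orthogonal polynomials are coprime.

\begin{ex}[Exponential distribution, $n=2$]
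The measure $e^{-t}dt$ has the moments $1,1,2,24$ for $1,t,t^2,t^4$. Here $P=t-1$, $R=t^2-2$,
$h=1$ and $\gamma=20$. We obtain
\[
\det\begin{pmatrix}
x-1&x-2&0&0\\ x-2&2x-2&0&-20\\ 0&0&20x-20&20x-40\\ 0&-20&20x-40&40x-40
\end{pmatrix}
=400\,(x^4-24x^2+40x-16).
\]
The roots near $0.65$ and $3.83$ are the Gaussian nodes. Those near $-5.62$ and $1.15$ belong to
the second solution. \hfill$\diamond$
\end{ex}

\subsection*{The exponents $0,2,3,\dots,2n-1,2n+1$ with $n\ge3$}
Let $S$ and $P$ be the monic orthogonal polynomials of degrees $n-2$ and $n-1$ for the functional
$p\mapsto L(t^2p)$. They are also orthogonal for $t^2$ times the Gaussian rule. So their roots are
positive, and
\[\frac SP=\sum_{i=1}^{n-1}\frac{\pi_i}{t-x_i}\qquad\text{with }\pi_i>0
\text{ and }0<x_1<\dots<x_{n-1}.\]
Put $c=2\sum x_i$, so that $t^2(t+c)P^2\in U$. Put $h=L(t^2S^2)$ and $r=L(t^2(t+c)P^2)/h$, which
are positive. For $\beta\ne0$ and $Q\in\R[t]_{\le n}$ define
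\[
Q_\beta=\Big(t+c-\frac r\beta\Big)P-\beta S,\qquad
C(Q)=L\big((Q(0)-Q'(0)t)\,Q\big),\qquad
\psi(\beta)=C(\beta Q_\beta).
\]
The argument of $L$ in $C(Q)$ has no linear term and lies in $U$. The function $\psi$ is a
polynomial of degree at most four, with coefficients rational in $m$.

Let $L_\beta$ be the extension of $L$ to $U+\R t^{2n}$ with $L_\beta(t^2P^2)=\beta h$. Testing
against $\R[t]_{\le n-3}$, $S$ and $P$ shows that $Q_\beta$ is the unique monic polynomial of
degree $n$ with
\begin{equation}\label{eq:orth}
L_\beta(t^2pQ_\beta)=0\qquad\text{for all }p\in\R[t]_{\le n-1}.
\end{equation}

\begin{lem}\label{lem:quartic}
The polynomial $\psi$ has four distinct real roots $\beta$. Each satisfies $\beta\neq0$ and
$Q_\beta(0)\ne0$.
\end{lem}

\begin{proof}
The constant coefficient of $\psi$ is $r^2C(P)$, and the coefficient of $\beta^4$ is $C(S)$. Put
$\sigma=-2P'(0)/P(0)>0$. Then $(1+\sigma t)P\equiv P(0)-P'(0)t$ modulo $t^2$, so orthogonality
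gives $C(P)=L((1+\sigma t)P^2)>0$. In the same way $C(S)>0$.

Put $a_1=\sum\pi_i/x_i$ and $a_2=\sum\pi_i/x_i^2$. Then $Q_\beta(0)=0$ if and only if
$a_1\beta^2+c\beta-r=0$. This equation has two roots, $\beta_+>0$ and $\beta_-<-c/a_1$. Let $\beta$
be one of them, and let $Q=Q_\beta$. Differentiating $Q/P$ gives $Q'(0)=P(0)(1+a_2\beta)$. Since
$Q/t$ is monic of degree $n-1$, \eqref{eq:orth} and the orthogonality of $P$ give
\[P(0)L(tQ)=L_\beta(tPQ)=L_\beta(t^2P^2)=\beta h.\]
Therefore $C(Q)=-\beta h(1+a_2\beta)$. This is negative for $\beta_+$. It is also negative for
$\beta_-$, because $c>x_{n-1}$ implies $ca_2>a_1$.

So $\psi$ has the signs $+,-,+,-,+$ at $-\infty,\beta_-,0,\beta_+,\infty$.
\end{proof}

\begin{lem}\label{lem:realroots}
If $\psi(\beta)=0$, then $Q_\beta$ has $n$ distinct real roots, and they are the nodes of a
solution for $m$. The Gaussian rule is one of these four solutions. Any two of them have at most
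one node in common.
\end{lem}

\begin{proof}
Let $Q=Q_\beta$. As $Q(0)\ne0$, we can define $L_\beta(t)$ so that $L_\beta(tQ)=0$. Then $C(Q)=0$
gives $L_\beta(Q)=0$. Together with \eqref{eq:orth}, this shows that $L_\beta$ annihilates all
multiples of $Q$ of degree at most $2n+1$. If the roots of $Q$ are distinct, $L$ is therefore a
combination of evaluations at them.

For $\beta>0$, the function $Q/P$ increases from $-\infty$ to $\infty$ on each of the $n$ intervals
cut out by the $x_i$. So the roots are real and distinct.

Let $\beta<0$. Then $Q$ still has an odd number of roots in each of the $n-2$ intervals
$(x_i,x_{i+1})$. If it has a nonreal or a repeated root, we can therefore write
\[Q=(t^2+\alpha t+\alpha')\,q,\qquad q=\prod_{i=1}^{n-2}(t-s_i),\qquad s_i>0,\qquad
\alpha^2\le4\alpha'.\]
Here $\alpha'>0$, and $qQ\ge0$ on $\R$. Put $\sigma_0=2\sum1/s_i-\alpha/\alpha'$ and
$\sigma_\infty=2\sum s_i-\alpha$. The polynomials $(1+\sigma_0t)qQ$ and $t^2(t+\sigma_\infty)qQ$ lie
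in $U$ and are annihilated by $L$. So neither is nonnegative on $(0,\infty)$, which means that
$\sigma_0<0$ and $\sigma_\infty<0$. Hence
\[\frac{\alpha^2}{\alpha'}\ >\ 4\sum s_i\sum\frac1{s_i}\ \ge\ 4(n-2)^2\ \ge\ 4,\]
a contradiction.

The Gaussian rule extends $L$ to all polynomials and is positive on $t^2P^2$. So it agrees with
$L_\beta$ on $U+\R t^{2n}$ for some $\beta>0$. Its node polynomial satisfies \eqref{eq:orth} and
is a zero of $C$. It therefore equals $Q_\beta$, and $\psi(\beta)=0$.

Finally, let $x$ be a common root of $Q_\beta$ and $Q_{\beta'}$ with $\beta\ne\beta'$. Then
$P(x)\ne0$, and $1/\beta$ and $1/\beta'$ are the two roots of $rP(x)u^2-(x+c)P(x)u+S(x)$. So
$x=r/\beta+r/\beta'-c$.
\end{proof}

Let $Z\subset\R^2$ be the set of the $4n$ points $(\beta,x)$ with $\psi(\beta)=Q_\beta(x)=0$.
Define two matrices, with rows and columns indexed by the pairs
$(k,i),(l,j)\in\{0,\dots,3\}\times\{0,\dots,n-1\}$, by
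\[
A=\Big(\sum_{(\beta,x)\in Z}\beta^{k+l}x^{i+j}\Big),\qquad
B=\Big(\sum_{(\beta,x)\in Z}\beta^{k+l}x^{i+j+1}\Big).
\]

\begin{prop}\label{prop:two}
The matrices $A$ and $B$ form an eigenvalue method of size $4n$.
\end{prop}

\begin{proof}
Newton's identities, first for $Q_\beta$ and then for $\psi$, express the entries rationally in
$m$. Let $V$ be the matrix of the values of the monomials $\beta^kx^i$ on $Z$. It is real. It is
invertible, as one sees by interpolating first in $x$ and then in $\beta$. We have $A=V^TV$ and
$B=V^T\Delta V$, where the diagonal matrix $\Delta$ lists the second coordinates of the points of
$Z$. By Lemma~\ref{lem:realroots}, these include the Gaussian nodes.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}(b)]
It remains to bound the size of an arbitrary method from below. In the three rows of the table we
have found $\nu=1,2,4$ solutions. For general $m\in\Omega$ they are regular, and at each of their
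nodes $z$ there is a holomorphic branch $E$ of $\xi$ with $E'(z)\ne0$. This gives $\nu n$
holomorphic functions $E(z(m))$, and all of them are roots of $\Phi(\cdot,m)$. It suffices to show
that no two of these functions are identical.

Let $Q$ be the node polynomial of the solution containing $z$. The differential of $E(z(m))$ is a
polynomial in $U\otimes\C$ that is divisible by $Q^2/(t-z)$ but not by $Q^2$. So different nodes
of one solution give different differentials. If nodes of two different solutions gave the same
differential, its degree would be at least $4n-2$ in the second row of the table. In the third
row, where the solutions may share one node, it would be at least $4n-4$. These numbers exceed
the largest exponents $2n$ and $2n+1$, since $n\ge2$ and $n\ge3$ respectively. Hence
$\deg_x\Phi\ge\nu n$.
\end{proof}

\section{Curves of Higher Genus}\label{sec:genus}

Outside the M\"untz systems, rules with a prescribed node can have an eigenvalue method. Let $X$
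be an $M$-curve with real components $S_0,\dots,S_g$. Choose points $p_i\in S_i$, let $n\ge2$, and
put
\[D=2np_0+p_1+\dots+p_g.\]
Let $U$ be the space of real rational functions $f$ with $\operatorname{div}f+D\ge0$, restricted
to the interval $I=S_0\setminus\{p_0\}$. For $g=0$ this is the space of polynomials of degree at
most $2n$. The parity argument below is the one behind the hyperbolic secant varieties of
\cite{kus}. We use it to show that the nodes themselves are real.

\begin{proof}[Proof of Theorem~\ref{thm:curves}(b)]
The divisor of a real function has even degree on each real component. So for $0\ne f\in U$, the
divisor $\operatorname{div}f+D$, of degree $2n+g$, has odd degree on each of $S_1,\dots,S_g$. In
particular $f$ has at most $2n$ zeros in $I$, and $\dim U\le2n+1$. By Riemann--Roch, $U$ is a
Chebyshev system of dimension $2n+1$.

Let $G$ be an effective real divisor of degree $2n$ in which all real points have even
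multiplicity. There is a nonzero $f_G\in U$ with $\operatorname{div}f_G+D\ge G$. By parity, the
remaining $g$ points of this divisor lie one on each of $S_1,\dots,S_g$. So we may assume that
$f_G\ge0$ on $I$. Also $f_G$ is unique up to scaling, since otherwise we could impose one more zero
in $I$. Thus every subdivisor of $G$ imposes independent conditions on $U$. As $n\ge2$, every
effective divisor of degree two is such a subdivisor. Hence $U$ embeds $X$, and $X$ is the curve
of $U$.

Let $m\in\Omega_y$, with linear functional $L$. Then $L(f_G)>0$, because $f_G$ cannot have $n+1$
double zeros in $I$. Consider a regular solution for $m$, and put $Z=z_1+\dots+z_n$. For
$G=Z+\bar Z$ we get $0<L(f_G)=w_0f_G(y)$, so $w_0$ is real. Then $\sum_{j\ge1}w_jv(z_j)$ is real as
well. The points in the support of $G$ are linearly independent, and therefore $Z=\bar Z$.

If $Z$ contained a nonreal point $z$, we could take $G=2y+2Z-z-\bar z$. Then $f_G$ would annihilate
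$v(y)$ and all $v(z_j)$, contradicting $L(f_G)>0$. So all nodes are real, and
Proposition~\ref{prop:crit} gives a method.
\end{proof}

For $g\ge2$ there are curves that are disconnected by their real points but are not $M$-curves.
Theorem~\ref{thm:curves} does not decide whether they occur.

\begin{problem}
Let $U$ be a Chebyshev system of odd dimension $N\ge5$ with an eigenvalue method. Must its curve
be an $M$-curve?
\end{problem}

\begin{thebibliography}{BKRSV}

\bibitem[BKRSV]{bkrsv} G. Blekherman, M. Kummer, C. Riener, M. Schweighofer, C. Vinzant:
Generalized eigenvalue methods for Gaussian quadrature rules,
Ann. H. Lebesgue 3 (2020), 1327--1341, arXiv:1805.12047

\bibitem[Cat]{cj} M. Catalano-Johnson:
The homogeneous ideals of higher secant varieties,
J. Pure Appl. Algebra 158 (2001), 123--129

\bibitem[CR]{cr} C. Ciliberto, F. Russo:
Varieties with minimal secant degree and linear systems of maximal dimension on surfaces,
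Adv. Math. 200 (2006), 1--50

\bibitem[GW]{gw} G.H. Golub, J.H. Welsch:
Calculation of Gauss quadrature rules,
Math. Comp. 23 (1969), 221--230

\bibitem[Huy]{huy} D. Huybrechs:
On the computation of Gaussian quadrature rules for Chebyshev sets of linearly independent
functions, arXiv:1710.11244

\bibitem[KaS]{ks} S. Karlin, W.J. Studden:
Tchebycheff systems: with applications in analysis and statistics,
Interscience, New York, 1966

\bibitem[KuS]{kus} M. Kummer, R. Sinn:
Hyperbolic secant varieties of $M$-curves,
J. Reine Angew. Math. 787 (2022), 125--162

\bibitem[MO]{mo} G. Mikhalkin, S. Orevkov:
Maximally writhed real algebraic links,
Invent. Math. 216 (2019), 125--152

\bibitem[MRW]{mrw} J. Ma, V. Rokhlin, S. Wandzura:
Generalized Gaussian qu
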